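# The Price of Design Adaptation in Additive Regression under Pointwise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation at a point in an additive model with $p\ge2$ covariates and bounded conditional variance. Each component obeys a second-order Taylor bound at the point of interest only. The design density is unknown, bounded away from zero and infinity, and Hölder continuous of order $\gamma\le 1$. If it is merely continuous ($\gamma=0$), the minimax rate for the regression function is $n^{-2/(4+p)}$, as if there were no additive structure, and main effects cannot be estimated uniformly consistently. The univariate rate $n^{-2/5}$ is attainable if and only if $\gamma\ge2/5$. We determine the minimax rate for the main effects for every $\gamma\in[0,1]$, and for the regression function when $\gamma=0$ or $\gamma>2/(p+9)$. The bounds match up to constants, except for a logarithmic factor at one value of $\gamma$ when $p\ge7$. All upper bounds are achieved by linear smoothers.

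*Key words and phrases.* Additive models; curse of dimensionality; design-adaptive methods; linear smoothers; minimax lower bounds.

## 1 Introduction

This paper is concerned with estimating an additive regression function and its main effects at a given point, when the design density is unknown. We derive lower bounds for all estimators, and construct linear smoothers with which to compare them.

For one covariate, Fan and Gijbels (1991) show that the local linear smoother is the best linear smoother over a class of functions obeying a second-order Taylor bound at the point $x$ of interest. Such classes go back to Sacks and Ylvisaker (1978). The root mean squared error is of order $n^{-2/5}$. No smoothness is required away from $x$, and the design density need only be continuous and positive at $x$. Fan and Gijbels call the method design-adaptive, and go on to use it in additive models in order to avoid the "curse of dimensionality". One may therefore ask whether their optimal rate carries over to additive models under equally weak conditions.

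We show that it does not, for any estimator. Suppose that the $p$ components satisfy the Taylor bound and that the design density is bounded away from zero and infinity. If the density is known, the rate $n^{-2/5}$ is easily achieved. If it is unknown and continuous, the best rate is $n^{-2/(4+p)}$, the unrestricted $p$-dimensional rate of Stone (1980). This remains so when the density is known to lie within one percent of the uniform density.

We then ask how much regularity of the design repairs the loss. Hölder continuity of order $2/5$ is necessary and sufficient, in every dimension and at interior as well as boundary points. Below this order, the minimax exponent for a main effect passes through as many as three further regimes. For the regression function itself, our bounds do not match when the order lies in $(0,2/(p+9)]$.

Univariate rates in additive models are due to Stone (1985). For oracle properties see Fan, Härdle and Mammen (1998), Mammen, Linton and Nielsen (1999), and Horowitz, Klemelä and Mammen (2006). These papers assume smoothness of the components on their whole range. Van de Geer and Muro (2014) and Wahl (2014) give sufficient conditions that allow rougher nuisance components. Wahl's bounds already contain a product of two approximation errors, one for the nuisance and one for the design density. Ferrere, Gamboa and Loubes (2026) show, in a different smoothness framework, that unknown marginal densities can determine additive minimax rates. We know of no earlier minimax theory for additive models with smoothness imposed at one point.

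Our methods owe most to functional estimation. The gap between known and unknown designs was stressed by Robins and Ritov (1997). Lower bounds from random-sign perturbations were developed by Birgé and Massart (1995) and Robins et al. (2009), and higher-order bias corrections by Robins et al. (2008). Kennedy et al. (2024) localized both devices to estimate treatment effects; see Hou and Li (2026) for the role of the design there. Two of our exponents have counterparts in this literature. The exponent that depends on $p$ comes from a different mechanism, and both bounds for it require constructions on several spatial scales around $x$.

Section 2 states the model and the main results, and Section 3 describes the smoother. Open questions are collected in Section 4, and proofs in Section 5.

## 2 Additive Regression under Pointwise Smoothness

### 2.1 The Model

Fix $p\ge2$, a point $x\in Q=[0,1]^p$, a constant $C>1$ and $\gamma\in[0,1]$. Write $|\cdot|$ for the maximum norm. Let $\mathcal P_\gamma$ be the class of distributions of $(X,Y)$, $X=(X_1,\dots,X_p)$, with the following properties.

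**(A1)** $X$ has a continuous density $f$ on $Q$, with $1/C\le f\le C$ and $|f(u)-f(v)|\le C|u-v|^\gamma$.

**(A2)** The regression function is $m(u)=c+\sum_j\phi_j(u_j)$, with continuous $\phi_j$ and $E\phi_j(X_j)=0$. The numbers $|c|$, $|\phi_j(x_j)|$ and $|\phi_j'(x_j)|$ are at most $C$, and
$$|\phi_j(t)-\phi_j(x_j)-\phi_j'(x_j)(t-x_j)|\le C(t-x_j)^2,\qquad 0\le t\le1. \tag{2.1}$$

**(A3)** $\operatorname{var}(Y|X)\le1$.

For $\gamma=0$ the Hölder condition is vacuous. The bound (2.1) and the centering are those of (2.11) and (4.3) in Fan and Gijbels (1991).

Given a random sample of size $n$, and a target $\tau=m(x)$ or $\tau=\phi_1(x_1)$, put
$$\mathcal R_n(\tau)=\inf_{\hat\tau}\sup_{\mathcal P_\gamma}\{E(\hat\tau-\tau)^2\}^{1/2}.$$
A *linear smoother* is a linear combination of the responses with weights depending on the covariates only. Estimators may use $\gamma$ and $C$, but not $f$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$, with constants that are uniform over $\mathcal P_\gamma$.

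### 2.2 Lower Bounds

Define
$$r_1=\frac{2+(p-1)\gamma}{4+p},\qquad r_2=\frac{4\gamma}{2+5\gamma},\qquad r_3=\frac{2\gamma}{1+2\gamma},$$
and
$$r=\begin{cases}\max(r_1,r_2),&\gamma<2/5,\\ 2/5,&\gamma\ge2/5,\end{cases}\qquad\quad r^*=\min(r,r_3). \tag{2.2}$$
The difference $r_1-r_2$ has the sign of $(2-5\gamma)(2-(p-1)\gamma)$. Thus for $\gamma<2/5$ we have $r=r_1$ if $(p-1)\gamma\le2$, and $r=r_2$ otherwise. In both cases $\gamma<r<2/5$. Let $\ell_n=\log n$ if $\gamma=2/(p-1)<2/5$, and $\ell_n=1$ in all other cases.

**Theorem 1.** *For every $\gamma\in[0,1]$,*
$$\mathcal R_n(m(x))\gtrsim n^{-r}/\ell_n,\qquad \mathcal R_n(\phi_1(x_1))\gtrsim n^{-r^*}/\ell_n .$$
*Both bounds hold already on the subclass of $\mathcal P_\gamma$ with binary response $Y=\pm1$.*

The idea behind $r_1$ is the following. A bump of height $h^2$ in $\phi_1$ affects all observations with $|X_1-x_1|\le h$. At distance $H$ from $x_l$, condition (2.1) lets $\phi_l$ oscillate with amplitude $H^2$. At wavelength $1/n$, the design density may oscillate with amplitude $n^{-\gamma}$. When the two oscillations are in phase, their product can cancel the bump as soon as $H^2n^{-\gamma}\ge h^2$. Only about $nhH^{p-1}$ observations remain informative, and equating this number with $h^{-4}$ gives $r_1$.

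The exponents $r_2$ and $r_3$ have the form of those in Kennedy et al. (2024) and Robins et al. (2009), respectively, for one covariate and nuisance smoothness orders $0$ and $\gamma$.

### 2.3 Optimal Rates

**Theorem 2.** *If $\gamma=0$ or $2/(p+9)<\gamma\le1$, there is a linear smoother for $m(x)$ with root mean squared error $O(n^{-r})$, uniformly over $\mathcal P_\gamma$. If $0<\gamma\le2/(p+9)$, the same holds with $r$ replaced by the smaller exponent*
$$r_0=\frac{4}{8+2p-5(p-1)\gamma}.$$

**Theorem 3.** *For every $\gamma\in[0,1]$, there is a linear smoother for $\phi_1(x_1)$ with root mean squared error $O(n^{-r^*})$, uniformly over $\mathcal P_\gamma$.*

Hence, for either target, the univariate rate is attainable exactly when $\gamma\ge2/5$. Since $r_0>2/(4+p)$, additivity improves on the $p$-dimensional rate for $m(x)$ exactly when $\gamma>0$. Note also that $r^*\ge\min(r_2,2/5)$. Any Hölder regularity of the design therefore keeps the exponent for main effects away from zero as $p$ grows.

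**Example 1.** (*Two covariates*). The minimax exponent for $m(x)$ is $1/3$ at $\gamma=0$, and $(2+\gamma)/6$ for $2/11<\gamma\le2/5$.

**Example 2.** (*Ten covariates*). The minimax exponent for a main effect has four regimes:

| $\gamma$ | $[0,1/6]$ | $[1/6,2/9]$ | $[2/9,2/5]$ | $[2/5,1]$ |
|---|---|---|---|---|
| $r^*$ | $2\gamma/(1+2\gamma)$ | $(2+9\gamma)/14$ | $4\gamma/(2+5\gamma)$ | $2/5$ |

### 2.4 Comparison with the Conditional Risk

Fan and Gijbels (1991) maximize the risk after conditioning on the covariates. With that criterion no regularity of the design helps, which is why we use the unconditional risk.

To see this, fix $f$, let $h=n^{-1/(4+p)}$, and let $\delta$ be a small multiple of $h^2$. For each design point farther than $h$ from $x$, choose a coordinate in which it is that far, and subtract from the corresponding component a spike of height $\delta$ at that coordinate value. Almost surely, sufficiently narrow spikes miss all other design points and respect (2.1). Starting from the constant $\delta$, we get an additive $m$ with $m(x)=\delta$ that vanishes at all but $K=O_P(\delta^{-2})$ design points. For binary responses, the conditional laws under $m$ and $-m$ have Hellinger affinity $(1-\delta^2)^{K/2}$. So every estimator has maximal conditional root mean squared error at least of order $n^{-2/(4+p)}$, in probability.

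## 3 A Design-adaptive Linear Smoother

Throughout this section $\gamma>0$, and all lengths are powers of $2$.

### 3.1 Integration Weights

Let $Q_t$ be the dyadic cube of side $t$ containing $x$. Let $U_{t,j}(u_j)$ be the uniform density on its $j$th side, and put $U_t=\prod_lU_{t,l}$ and $U_{t,-j}=\prod_{l\ne j}U_{t,l}$. A *$t$-step function* is constant on the dyadic cubes of side $t$, and $v^{[t]}$ denotes the $t$-step function of cube averages of $v$. For a signed measure or function $\mu$ on $Q$, let $\mu_j^t(u_j)$ be the histogram density of its $j$th marginal, with dyadic bins of length $t$.

Let $K_{h,j}$ be supported on the $j$th side of $Q_h$ and constant on its two halves, with $\int K_{h,j}=1$ and $\int(t-x_j)K_{h,j}(t)dt=0$. Then $|K_{h,j}|\le3/h$, and $\int K_{h,j}\phi_j=\phi_j(x_j)+O(h^2)$. For $h\le H\le1$ put
$$w=\sum_{j=1}^pK_{h,j}U_{H,-j}-(p-1)U_H. \tag{3.1}$$
This is a marginal integration weight in the sense of Linton and Nielsen (1995). Its $j$th marginal is $K_{h,j}$, so
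$$\int wm=m(x)+O(h^2),\qquad\|w\|_1\le4p,\qquad\|w\|_2^2\lesssim(hH^{p-1})^{-1}. \tag{3.2}$$
If $f$ were known, the sample mean of $w(X)Y/f(X)$, with $H=1$ and $h\asymp n^{-1/5}$, would attain the rate $n^{-2/5}$. It remains to estimate $\int wm$ without knowing $f$.

### 3.2 The Algorithm

We divide by a crude estimate of $f$, and repeatedly correct the marginals of the resulting discrepancy. This is a sample-split form of the corrections of Robins et al. (2008). The additional feature is that each frequency is corrected as close to $x$ as the data allow, because (2.1) is strongest there.

Let $L=\lceil2(p+3)/\gamma\rceil$. Form $2L+2$ disjoint blocks of $N\asymp n$ observations, where $N$ is a power of $2$. One block is used for a pilot estimate $\hat f$. The others have empirical measures $\mathbb P_0,\dots,\mathbb P_{2L}$. For a function $v$ on $Q$, define the signed measure
$$\Delta_\nu v=v\,du-(v/\hat f)\,d\mathbb P_\nu .$$

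Fix $\eta>0$ and an integer $M\ge\max(2/\gamma,2/\eta)$. Choose radii $H=H_0\le H_1\le\dots\le H_M=1$ with $H_k/H_{k-1}\le2H^{-1/M}$, and put $s_k=1/(NH_k^{p-1})$. For a signed measure $\mu$ on $Q_{H_i}$, set
$$T_{ii}\mu=\sum_j\mu_j^{s_i}U_{H_i,-j}-(p-1)\mu(Q)U_{H_i},\qquad T_{ik}\mu=\sum_j(\mu_j^{s_k}-\mu_j^{s_{k-1}})U_{H_k,-j}\quad(k>i).$$

Given a weight $w$ supported on $Q_H$ and a length $s\le1/N$, proceed as follows.

**step 0.** Let $\hat f$ be the histogram of the pilot block on dyadic cubes of side $\beta\asymp n^{-1/(p+3)}$, truncated to $[1/C,C]$.

**step 1.** Put $w_{0,0}=w$, and $w_{0,k}=0$ for $1\le k\le M$.

**step 2.** For $\nu=0,\dots,L-1$, put $w_{\nu+1,k}=\sum_{i\le k}T_{ik}\Delta_\nu w_{\nu,i}$. Write $W_\nu=\sum_kw_{\nu,k}$ and $\Lambda=\sum_{\nu<L}\Delta_\nu W_\nu$.

**step 3.** Put $g_j=\Lambda_j^s-\Lambda_j^{1/N}$. For a function $g$ of $u_j$, define
$$\hat\Phi_j(g)=\mathbb P_{2L-1}[g\hat\rho_jY/\hat f],\qquad \hat\rho_j=\sum_{k=0}^{L-1}\ \prod_{\nu=L}^{L+k-1}(\Delta_\nu1)_j^{1/N}.$$

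**step 4.** Return $\hat I(w)=\sum_{\nu<L}\mathbb P_\nu[W_\nu Y/\hat f]+\sum_j\hat\Phi_j(g_j)$.

The *short version* $\hat I_0(w)$ uses only the radius $H_0$ and the operator $T_{00}$, and omits the terms $\hat\Phi_j$. Both versions are linear smoothers.

**Theorem 4.** *Let $\gamma>0$, $s_0\le H$ and $N^{-2}\le s\le N^{-1}$. Let $w$ be an $s_0$-step function supported on $Q_H$, with $\|w\|_1\le4p$. Then, uniformly over $\mathcal P_\gamma$ and in $H$, $s$ and $w$,*
$$\Big\{E\Big(\hat I(w)-\int wm\Big)^2\Big\}^{1/2}\lesssim H^2s^\gamma+n^{-2\gamma+\eta}+\frac{\|w\|_2}{n\sqrt s}, \tag{3.3}$$
$$\Big\{E\Big(\hat I_0(w)-\int wm\Big)^2\Big\}^{1/2}\lesssim (H^2+s_0)s_0^\gamma+\frac{\|w\|_2}{\sqrt n}. \tag{3.4}$$

The slow, $p$-dimensional rate of $\hat f$ does not appear in these bounds. It affects only the number $L$ of corrections.

## 4 Concluding Remarks

Under pointwise smoothness, an estimator cannot both adapt to all continuous designs and escape the curse of dimensionality. The lower bound for $m(x)$ also applies to every larger model, and so to models with two-term interactions. The following questions are not settled here:

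- the minimax exponent for $m(x)$ when $0<\gamma\le2/(p+9)$, which we place between $r_0$ and $r_1$;
- the correct logarithmic factor at $\gamma=2/(p-1)$ for $p\ge7$;
- lower bounds when the errors are known to be normal;
- adaptation to an unknown $\gamma$, and the corresponding rates for interaction models.

## 5 Proofs

### 5.1 The Lower Bounds

Let $\lambda$ be the product of Lebesgue measure on $Q$ and the uniform distribution on $\{-1,1\}$. With a binary response, $(X,Y)$ has $\lambda$-density $f(u)\{1+ym(u)\}$. Let $d$ denote Hellinger distance, the $L_2$ distance between square roots of densities.

A *mask* $(l,s,a,\chi)$ consists of a coordinate $l$, a length $s\le1/n$, an amplitude $a>0$, and a continuous function $\chi$ on $Q$ whose integral in some coordinate other than $l$ vanishes identically. Let $B_k(t)=\sin\{\frac\pi2(t/s-k)\}$ on $J_k=(ks,(k+2)s)$, and $B_k=0$ elsewhere, so that $\sum_{k\in\mathbb Z}B_k^2=1$. The mask generates the random functions
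$$a\sum_k\epsilon_kB_k(u_l)\qquad\text{and}\qquad a^{-1}\chi(u)\sum_k\epsilon_kB_k(u_l). \tag{5.1}$$
Here the $\epsilon_k$ are independent fair signs, and $k$ runs over those slabs $\{u_l\in J_k\}$ on which $\chi\not\equiv0$.

Given finitely many masks with independent signs, let $A$ and $D$ be the sums of the first and of the second functions in (5.1). Let $\bar A$ and $\bar D$ be the same sums with $\epsilon_k$ replaced by $1$ and $\chi$ by $|\chi|$.

**Lemma 1.** *Let $g=\psi+\sum\chi$, the sum being over the masks. Suppose that $|g|$, $|\psi|$, $\bar A$ and $\bar D$ are at most $1/10$, and that $\|g\|_\infty\le a$ for every mask. For $\theta=\pm1$, let $P_\theta$ be the law of a sample of size $n$ from the binary model*
$$f_\theta=1+\theta D,\qquad m_\theta=\theta g-A,$$
*averaged over the signs. Then, with an absolute constant,*
$$d(P_1,P_{-1})\lesssim\sqrt n\,\|\psi\|_2+\sum n\sqrt s\,\|\chi\|_2 .$$

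**Proof.** Split each mask into two families according to the parity of $k$. Let $A_F$ and $D_F$ be the contributions of family $F$. The slabs of one family are disjoint, so $\sum_FA_FD_F=\sum\chi=g-\psi$. For $\theta_0,\theta_F\in\{-1,1\}$, put
$$q=1+y(\theta_0\psi+Dg-A)+\sum_F\theta_FD_F\{1-y(A-A_F)\}.$$
This is a probability density with $2/3\le q\le4/3$. It equals $f_\theta(1+ym_\theta)$ when $\theta_0$ and all $\theta_F$ equal $\theta$. We reverse these parameters one at a time and apply the triangle inequality to the averaged laws. Since $d^2$ is jointly convex, we may condition on any of the random signs at each stage.

To reverse $\theta_0$, condition on all signs. The squared distance is then $\lesssim n\|\psi\|_2^2$.

To reverse $\theta_F$, condition on the signs of the other families, and let $q_0$ be the average of $q$ over the signs of $F$. Then $q_0$ does not depend on $\theta_F$, and $q=q_0$ outside the slabs of $F$. On slab $k$ we have $q=q_0+\epsilon_k(\theta_Fv+z)$, where
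$$v=a^{-1}\chi B_k\{1-y(A-A_F)\},\qquad z=yB_k\Big(a^{-1}\chi g-a-a\sum_{F'\ne F}\theta_{F'}D_{F'}\Big).$$
Both functions have $\lambda$-integral zero. Hence the probability $\pi_k\le3s$ of the slab depends neither on $\theta_F$ nor on the signs of $F$. Given the allocation of the observations to slabs, different slabs are therefore independent. It suffices to add their expected squared distances.

Put $V=v/q_0$ and $Z=z/q_0$. Then $|V|+|Z|\le1/2$ and $|Z|\le3a$. Under the density $q_0/\pi_k$ on the slab,
$$EV^2\lesssim a^{-2}\pi_k^{-1}\int_{\{u_l\in J_k\}}\chi^2 .$$
If the slab contains $\nu$ observations, their density relative to the product of $q_0/\pi_k$ is
$$\mathcal L_{\theta_F}=\frac12\sum_{\epsilon=\pm1}\prod_{i=1}^\nu\{1+\epsilon(\theta_FV_i+Z_i)\}\ge2^{-\nu}.$$
On expanding, only terms with an odd number of factors $V_i$ and an odd number of factors $Z_i$ survive in $\mathcal L_1-\mathcal L_{-1}$. Thus the difference vanishes for $\nu\le1$, and in general
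$$|\mathcal L_1-\mathcal L_{-1}|\le2(3/2)^{\nu-2}\sum_{i\ne i'}|V_i||Z_{i'}|.$$
The squared distance within the slab is consequently $\lesssim\nu^45^\nu a^2EV^2$. The probability of $\nu$ observations is at most $(n\pi_k)^\nu/\nu!$, and $n\pi_k\le3$. Summing over $\nu\ge2$ gives a bound of order $n^2\pi_k\int_{\{u_l\in J_k\}}\chi^2$. Summing over $k$ gives $n^2s\|\chi\|_2^2$. $\square$

**Proof of Theorem 1.** Suppose that all distributions in Lemma 1 belong to $\mathcal P_\gamma$, that $d(P_1,P_{-1})\le1/4$, and that $\theta\tau\ge\delta/2$ with probability at least $7/8$ over the signs. Any estimator satisfies $P_1(\hat\tau\le0)+P_{-1}(\hat\tau>0)\ge3/4$. Under one of the two mixtures it therefore errs by at least $\delta/2$ with probability at least $1/4$. Hence $\mathcal R_n(\tau)\ge\delta/4$. We give two such constructions. In both, $c_1$ is a sufficiently small constant, on which implied constants do not depend.

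Let $b$ be a smooth even function supported on $[-1,1]$, with $|b|\le1$, $b=1$ on $[-1/8,1/8]$, and $\int b=0$. Put $b_{j,h}=b((u_j-x_j)/h)$. There is an $h_0>0$, depending only on $x$, such that $\int_0^1b_{j,h}\,du_j=0$ for $h\le h_0$. By evenness this includes the case $x_j\in\{0,1\}$.

*The bound $n^{-r}/\ell_n$ for both targets.* Put
$$h=n^{-r/2},\qquad\delta=c_1^2h^2/\ell_n,\qquad g=\delta b_{1,h}.$$
If $\gamma<2/5$, let $H$ be the smallest power of $2$ with $H\ge hn^{\gamma/2}$. Then $H\le1$, because $r>\gamma$. If $\gamma\ge2/5$, let $H=1$.

Put $\kappa_{j,t}=\min\{1,(2-|u_j-x_j|/t)_+\}$ and $\psi=g\prod_{j\ge2}\kappa_{j,H}$. For each dyadic $t$ with $H\le t\le1/2$ and each $l=2,\dots,p$, take the mask $(l,s_t,a_t,\chi_{t,l})$ with
$$\chi_{t,l}=g\,(\kappa_{l,2t}-\kappa_{l,t})\prod_{2\le j<l}\kappa_{j,t}\prod_{j>l}\kappa_{j,2t},\qquad a_t=c_1t^2,\qquad s_t=n^{-1}(H/t)^{2/\gamma}.$$
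If $\gamma=0$, take $s_t=n^{-3}$ instead. Since $\kappa_{j,1}=1$ on $Q$, telescoping gives $g=\psi+\sum\chi_{t,l}$. On the support of $\chi_{t,l}$ we have $|u_1-x_1|\le h$ and
$$t\le|u_l-x_l|\le\max_{j\ge2}|u_j-x_j|\le4t .$$
In particular, each $u$ lies in a bounded number of these supports.

By the choice of $H$, we have $\delta/a_t\le c_1s_t^\gamma$. Since $s_t\le h\le t$, the contribution of one mask to $D$ has supremum $\lesssim c_1s_t^\gamma$ and Lipschitz constant $\lesssim c_1s_t^{\gamma-1}$. Hence $\bar D\lesssim c_1$, and $D$ has $\gamma$-Hölder constant $\lesssim c_1$.

The contribution of one mask to $\bar A$ is at most $2c_1t^2$, and vanishes for $|u_l-x_l|<t/2$. Its sum over $t$ is thus $\lesssim c_1(u_l-x_l)^2$. Also $|g''|\lesssim c_1^2$. For small $c_1$ the conditions of Lemma 1 hold, and so do (A1)–(A3) after centering the components.

We have $\|\psi\|_2^2\lesssim\delta^2hH^{p-1}$ and $\|\chi_{t,l}\|_2^2\lesssim\delta^2ht^{p-1}$. For $\gamma>0$, Lemma 1 yields
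$$d(P_1,P_{-1})\lesssim\frac{c_1^2}{\ell_n}(nh^5)^{1/2}\sum_{H\le t\le1}(H/t)^{1/\gamma}t^{(p-1)/2}.$$
There are three cases.

- If $\gamma\ge2/5$, the sum is $1$, and $nh^5=1$.
- If $\gamma<2/5$ and $(p-1)\gamma<2$, the sum is $\lesssim H^{(p-1)/2}$, and $nh^5H^{p-1}\asymp1$ because $r=r_1$.
- If $\gamma<2/5$ and $(p-1)\gamma\ge2$, the sum is $\lesssim\ell_nH^{1/\gamma}$, and $nh^5H^{2/\gamma}\asymp n^2h^{5+2/\gamma}=1$ because $r=r_2$.

For $\gamma=0$, the masks contribute $o(1)$, and $\sqrt n\|\psi\|_2\lesssim c_1^2(nh^{4+p})^{1/2}=c_1^2$. So in every case $d(P_1,P_{-1})\le1/4$ for small $c_1$.

Finally, $m_\theta(x)=\theta\delta$ and $\phi_1(x_1)=\theta(\delta-\int gf_\theta)$, where $|\int gf_\theta|=|\int gD|\le\delta/10$. Both targets are separated as required.

*The bound $n^{-r_3}$ for the main effect.* We may assume $\gamma<2/5$, since otherwise $r_3>r$. Put $b_j=b_{j,h_0}$ and
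$$s=n^{-2/(1+2\gamma)},\qquad\delta=c_1^2s^\gamma=c_1^2n^{-r_3},\qquad g=\delta(b_1-b_2),\qquad\psi=0 .$$
Use the two masks
$$\big(1,\ s,\ c_1,\ -\delta b_2(1-b_1)\big)\qquad\text{and}\qquad\big(2,\ s,\ c_1,\ \delta b_1(1-b_2)\big),$$
whose last entries add up to $g$. Denote their contributions by $A^{(j)}$ and $D^{(j)}$, $j=1,2$. As before, $\bar D$ and the Hölder constant of $D$ are $\lesssim c_1$. Moreover, $|A^{(j)}|\le2c_1$, and $A^{(j)}$ vanishes for $|u_j-x_j|\le h_0/16$. Thus (A1)–(A3) and the conditions of Lemma 1 hold for small $c_1$, and $d(P_1,P_{-1})\lesssim n\sqrt s\,\delta=c_1^2$.

After centering,
$$\phi_1(x_1)=\theta\delta-\theta\delta\int b_1f_\theta+\int A^{(1)}f_\theta .$$
Here $|\int b_1f_\theta|\le1/10$. Since $D^{(1)}$ integrates to zero in $u_2$, the last term equals $\int A^{(1)}(1+\theta D^{(2)})$. Given the signs of the second mask, this is a sum of $O(1/s)$ independent signs with coefficients $O(s)$. Its second moment is $O(s)=o(\delta^2)$, because $\gamma<1/2$. Hence $\theta\phi_1(x_1)\ge\delta/2$ with probability tending to one. $\square$

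### 5.2 The Upper Bounds

Let $\gamma>0$ and put $e=1-f/\hat f$. Since $N\beta^{p+2\gamma}\gtrsim n^{1/(p+3)}$, Bernstein's inequality gives $\|e\|_\infty\lesssim\beta^\gamma$, except on an event whose probability is smaller than every power of $1/n$. All weights in the algorithm are bounded by a fixed power of $n$, so this event adds $O(n^{-4})$ to the mean squared errors. From now on we condition on a pilot block outside it. Then
$$\|e\|_\infty^L\lesssim n^{-2},\qquad\text{and $e$ has oscillation $\lesssim t^\gamma$ on every dyadic cube of side $t$.} \tag{5.2}$$
The second statement holds for $t\le\beta$ because $\hat f$ is constant on the cube, and for $t>\beta$ because $\|e\|_\infty\lesssim t^\gamma$. Note also that $E\Delta_\nu v=ve$ for nonrandom $v$.

Call a random linear map $S$ *stable* if, for all nonrandom $w$ in its domain and all bounded $v$,
$$E\|Sw\|_2^2\lesssim\|w\|_2^2,\qquad\|ESw\|_1\lesssim\|w\|_1,\qquad\operatorname{var}\int v\,Sw\lesssim\|v\|_\infty^2\|w\|_2^2/n .$$

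**Lemma 2.**

*(i) Sums of boundedly many stable maps are stable. So are compositions of boundedly many independent stable maps.*

*(ii) If $S$ is stable and independent of $\mathbb P_\nu$, and $Z=Z(X,Y)$ satisfies $E(Z^2|X)\lesssim1$, then $\operatorname{var}\mathbb P_\nu[Z\,Sw]\lesssim\|w\|_2^2/n$.*

*(iii) If $s_0\le H$, the maps $T_{ik}\Delta_\nu$ are stable on functions supported on $Q_{H_i}$. Multiplication by $(\Delta_\nu1)_j^{1/N}$ is stable.*

**Proof.** In (i), only the variance of a composition $S_2S_1$ needs comment. By the $L_1$ bound and duality, $E\int v\,S_2w=\int v'w$ for a nonrandom $v'$ with $\|v'\|_\infty\lesssim\|v\|_\infty$. Conditioning on $S_1$ gives
$$\operatorname{var}\int v\,S_2S_1w\lesssim\|v\|_\infty^2E\|S_1w\|_2^2/n+\operatorname{var}\int v'S_1w ,$$
as required. Part (ii) follows in the same way, with $v'(u)=f(u)E(Z|X=u)$.

For (iii), $\|T_{ik}\mu\|_1$ is at most $2p$ times the total variation of $\mu$. This gives the $L_1$ bound. It also shows that $\int v\,T_{ik}\mu=\int v'd\mu$ with $\|v'\|_\infty\le2p\|v\|_\infty$, which gives the variance bound. By the Cauchy–Schwarz inequality, a marginal of $we$ has squared $L_2$ norm at most $H_i^{p-1}\|we\|_2^2$. As $H_k\ge H_i$, it follows that $\|T_{ik}(we)\|_2\lesssim\|w\|_2$. For a unit point mass $\mu$, we have $\|T_{ik}\mu\|_2^2\lesssim1/(s_kH_k^{p-1})=N$. Therefore
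$$E\|T_{ik}\Delta_\nu w\|_2^2\lesssim\|T_{ik}(we)\|_2^2+N^{-1}\cdot N\|w\|_2^2\lesssim\|w\|_2^2 .$$

Finally, $(\Delta_\nu1)_j^{1/N}$ has uniformly bounded second moments, which gives the first two bounds for the multiplication map. The third follows from $\int vw\,(\Delta_\nu1)_j^{1/N}=\int(vw)_j^{1/N}d(\Delta_\nu1)$ and $\|(vw)_j^{1/N}\|_2\le\|vw\|_2$. $\square$

**Lemma 3.** *There is a function $\tilde\phi_j$, nonrandom given the pilot block, with $\|\tilde\phi_j-\phi_j\|_\infty\lesssim n^{-\gamma}$ and the following property. If a nonrandom $g(u_j)$ integrates to zero over every dyadic interval of length $1/N$, then*
$$E\hat\Phi_j(g)=\int g\tilde\phi_j,\qquad\operatorname{var}\hat\Phi_j(g)\lesssim\|g\|_2^2/n .$$

**Proof.** The variance bound follows from Lemma 2. Let $e_j$ be the $j$th marginal of $e$, and put $\bar e=e_j^{1/N}$ and $\rho=E\hat\rho_j=\sum_{k<L}\bar e^{\,k}$. Then
$$E\hat\Phi_j(g)=\int g\rho\{(1-e_j)\phi_j+z\},\qquad z(u_j)=\int(1-e)(m-\phi_j)\prod_{l\ne j}du_l .$$
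As $\rho$ is a bounded $1/N$-step function, we may take
$$\tilde\phi_j=\rho(1-e_j)\phi_j+\rho(z-z^{[1/N]}).$$
The bounded function $m-\phi_j$ does not depend on $u_j$, so (5.2) gives $|z-z^{[1/N]}|\lesssim n^{-\gamma}$. Again by (5.2),
$$\rho(1-e_j)=1-\bar e^{\,L}+\rho(\bar e-e_j)=1+O(n^{-\gamma}).\qquad\square$$

**Proof of Theorem 4.** *Variance.* By Lemma 2, each map $w\mapsto W_\nu$ is stable. Hence the first sum in step 4 has variance $\lesssim\|w\|_2^2/n$, and so has $\int v\,d\Lambda$ for every bounded $v$. Moreover,
$$E\|g_j\|_2^2\le E\|\Lambda_j^s\|_2^2\lesssim\Big(1+\frac1{Ns}\Big)\sum_{\nu<L}E\|W_\nu\|_2^2\lesssim\frac{\|w\|_2^2}{ns}.$$
Apply Lemma 3 conditionally on $g_j$. The conditional mean of $\hat\Phi_j(g_j)$ is $\int(\tilde\phi_j^{[s]}-\tilde\phi_j^{[1/N]})\,d\Lambda$, and its expected conditional variance is $\lesssim\|w\|_2^2/(n^2s)$. Thus $\operatorname{var}\hat I(w)\lesssim\|w\|_2^2/(n^2s)$.

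*Size of the mean weights.* Write $\bar w_{\nu,k}=Ew_{\nu,k}$, $\bar W_\nu=EW_\nu$ and $\bar W=\sum_{\nu<L}\bar W_\nu$. Each $\bar w_{\nu,k}$ is an $s_k$-step function supported on $Q_{H_k}$, and
$$\bar w_{\nu+1,k}=\sum_{i\le k}T_{ik}(\bar w_{\nu,i}e).$$
Hence $\sum_k\|\bar w_{\nu,k}\|_1\lesssim\|e\|_\infty^\nu$, and in particular $\|\bar W_L\|_1\lesssim n^{-2}$.

For $i<k$, the function $\bar w_{\nu,i}$ is an $s_{k-1}$-step function, and $T_{ik}$ annihilates all such functions. In these terms we may therefore replace $e$ by $e-e^{[s_{k-1}]}$. By (5.2) and induction on $\nu$,
$$\|\bar w_{\nu,k}\|_1\lesssim s_{k-1}^\gamma,\qquad k\ge1 .$$
Now $H_k^2s_k^\gamma$ is monotone in $k$, and so is at most $H^2s_0^\gamma+N^{-\gamma}$. Using $1/N\le s_0\le H$ and the choice of $M$, we obtain
$$\sum_kH_k^2\|\bar w_{\nu,k}\|_1\lesssim H^2+H^{-2/M}(H^2s_0^\gamma+N^{-\gamma})\lesssim H^2+n^{-\gamma+\eta}. \tag{5.3}$$

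*Bias.* The $j$th marginal of $\sum_{k\ge i}T_{ik}\mu$ telescopes to $\mu_j^{1/N}$. Since $m$ is additive, this gives $\int\bar W_{\nu+1}m=\int\bar W_\nu e\,m^{[1/N]}$. Therefore
$$E\,\mathbb P_\nu[W_\nu Y/\hat f]=\int\bar W_\nu(1-e)m=\int\bar W_\nu m-\int\bar W_{\nu+1}m-\int\bar W_\nu e\,(m-m^{[1/N]}).$$
Also $\sum_j\int(Eg_j)\phi_j=\int\bar We\,(m^{[s]}-m^{[1/N]})$. Summing over $\nu$ and using Lemma 3,
$$E\hat I(w)-\int wm=-\int\bar W_Lm-\int\bar We\,(m-m^{[s]})+\sum_j\int(Eg_j)(\tilde\phi_j-\phi_j). \tag{5.4}$$

The first term is $O(n^{-2})$. In the second, $\bar W$ is an $s$-step function, so $e$ may be replaced by $e-e^{[s]}=O(s^\gamma)$. By (A2), $|m-m^{[s]}|\lesssim H_k^2+s$ on $Q_{H_k}$. So (5.3) bounds this term by a multiple of $s^\gamma(H^2+n^{-\gamma+\eta}+s)$.

In the third term, $Eg_j=(\bar We)_j^s-(\bar We)_j^{1/N}$ is unchanged when $e$ is replaced by $e-e^{[1/N]}$. Hence $\|Eg_j\|_1\lesssim n^{-\gamma}$, and the term is $O(n^{-2\gamma})$. As $s\le1/N$, this proves (3.3).

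For the short version, the variance is $\lesssim\|w\|_2^2/n$. The same telescoping gives (5.4) with $s_0$ in place of $s$ and without the third term. Now $\bar W$ is an $s_0$-step function supported on $Q_H$, with bounded $L_1$ norm, and (3.4) follows. $\square$

**Proof of Theorem 2.** Let $\gamma>0$ and take $w$ from (3.1). Theorem 4 applies provided $s_0\le h/2$. By (3.2) and (3.3), the root mean squared error of $\hat I(w)$ is then at most a multiple of
$$h^2+H^2s^\gamma+(n^2shH^{p-1})^{-1/2}+n^{-2\gamma+\eta}. \tag{5.5}$$
Take $h\asymp n^{-r/2}$, and choose the other parameters as follows.

- (a) If $\gamma\ge2/5$, take $H=1$ and $s=1/N$.
- (b) If $\gamma<2/5$ and $(p-1)\gamma\ge2$, take $H=1$ and $s\asymp n^{-4/(2+5\gamma)}$.
- (c) If $\gamma<2/5$ and $(p-1)\gamma<2$, take $H\asymp hn^{\gamma/2}$ and $s=1/N$. Then $nh^5H^{p-1}\asymp1$.

In (a) and (b) we have $s_0=1/N$, and in (c) we have $s_0\asymp h^5$. So $s_0\le h/2$ in each case, and the first three terms of (5.5) are $O(n^{-r})$. If $\gamma>2/(p+9)$, then $r<2\gamma$, and the last term is negligible for small $\eta$.

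If $0<\gamma\le2/(p+9)$, use $\hat I_0(w)$ with $h\asymp n^{-r_0/2}$ and $H\asymp h^{1-5\gamma/2}$. Again $nh^5H^{p-1}\asymp1$ and $s_0\asymp h^5$. The right side of (3.4) is then $O(h^2)$.

If $\gamma=0$, take a dyadic $h\asymp n^{-1/(4+p)}$ and fit an affine function by least squares to the observations in $Q_h$. Use the regressors $(1,(X-x)/h)$, and divide their Gram matrix by $nh^p$. By (A1), the smallest eigenvalue of its expectation is at least a constant $\lambda_0>0$. Return the intercept if the smallest sample eigenvalue exceeds $\lambda_0/2$, and zero otherwise. By Chebyshev's inequality, the latter event has probability $O(1/(nh^p))=O(h^4)$. On the former event, the weights are $O(1/(nh^p))$ and reproduce affine functions. The number of observations in $Q_h$ has second moment $O(n^2h^{2p})$, so the mean squared error is $O(h^4+1/(nh^p))=O(h^4)$. $\square$

**Proof of Theorem 3.** For $\gamma=0$ we have $r^*=0$, and the zero estimator suffices. Let $\gamma>0$ and $0<\eta<2\gamma-r_3$, and take $h$ and $H$ as in (a)–(c). With $t$ running over powers of $2$,
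$$\phi_1(x_1)=\int(K_{h,1}-U_{H,1})\phi_1+\sum_{H\le t\le1/2}\int(U_{t,1}-U_{2t,1})\phi_1+\int_0^1\phi_1+O(h^2). \tag{5.6}$$
We estimate the terms separately and add their root mean squared errors.

The first term equals $\int wm$ for $w=(K_{h,1}-U_{H,1})U_{H,-1}$, because $w$ integrates to zero in $u_1$. As in (5.5), it is estimated with error $\lesssim n^{-r}+n^{-2\gamma+\eta}$.

The term with index $t$ equals $\int wm$ for $w=(U_{t,1}-U_{2t,1})U_{2t,-1}$, a $t$-step function with $\|w\|_2^2\lesssim t^{-p}$. Theorem 4 applies with radius $2t$, since $1/(N(2t)^{p-1})\le h/2\le t$. For any dyadic $s\in[N^{-2},N^{-1}]$, it gives an error of order at most
$$t^2s^\gamma+(n^2st^p)^{-1/2}+n^{-2\gamma+\eta}. \tag{5.7}$$

To estimate $\int_0^1\phi_1$, we use the remaining block. Write $\hat\pi^s=(\mathbb P_{2L})_1^s$, and put $w=1-\hat\pi^{1/N}$ and $g=\hat\pi^s-\hat\pi^{1/N}$. Then $\|w\|_1\le2$, $E\|w\|_2^2\lesssim1$, $E\|g\|_2^2\lesssim1/(ns)$, and $\int wm=\int w\phi_1$. Apply Theorem 4 with radius $1$, and Lemma 3, conditionally on this block. They show that $\hat I(w)-\hat\Phi_1(g)$ estimates
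$$G=\int w\phi_1-\int g\tilde\phi_1$$
with an error of order at most (5.7) at $t=1$. The variable $G$ is an average of $N$ independent bounded variables, so its variance is $O(1/n)$. Since $E\phi_1(X_1)=0$ and the marginal density of $X_1$ is $\gamma$-Hölder,
$$EG=\int_0^1\phi_1-\int f_1^s\phi_1-\int(f_1^s-f_1^{1/N})(\tilde\phi_1-\phi_1)=\int_0^1\phi_1+O(s^\gamma+n^{-2\gamma}).$$
Thus $\int_0^1\phi_1$ is also estimated with an error of order at most (5.7) at $t=1$.

For each $t$, choose $s\asymp\min\{N^{-1},(nt^{2+p/2})^{-2/(1+2\gamma)}\}$, which lies in the permitted range. The first two terms of (5.7) are then $\lesssim(nt^p)^{-1/2}+\omega(t)$, where
$$\omega(t)=n^{-r_3}t^{(2-p\gamma)/(1+2\gamma)}=(t^2n^{-\gamma})^{1/(1+2\gamma)}(nt^p)^{-\gamma/(1+2\gamma)} .$$
The total error in (5.6) is therefore at most a multiple of
$$n^{-r}+n^{-2\gamma+\eta}\log n+(nH^p)^{-1/2}+\sum_{H\le t\le1}\omega(t).$$
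The second term is $O(n^{-r_3})$, and the third is $O(n^{-r})$. If $H=1$ or $p\gamma<2$, the sum is $O(n^{-r_3})$. Otherwise we are in case (c), and $\omega$ is nonincreasing. Since $H^2n^{-\gamma}\asymp h^2$ and $(nH^p)^{-1}\asymp h^5/H$, the sum is then
$$\lesssim\omega(H)\log n\asymp h^2(h/H)^{\gamma/(1+2\gamma)}\log n=o(n^{-r}),$$
because $h/H\asymp n^{-\gamma/2}$. The total error is $O(n^{-r}+n^{-r_3})=O(n^{-r^*})$. $\square$
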